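# Tight Exponents under SETH for Joint Admission Control and Beamforming with a Fixed Number of Antennas: The Mixed-Integer Semidefinite Relaxation Is Harder to Solve Than the Original Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—The joint admission control and multicast beamforming (JABF) problem asks for a minimum-power beamformer that serves $Q$ out of $M$ users. Ni and So proposed to solve its mixed-integer semidefinite relaxation (MISDR) to optimality, and they asked whether the running time of their method can be reduced. For every fixed number $n\ge2$ of antennas, we determine the worst-case exponent of $M$ for both problems. Our algorithms are unconditional, and the matching lower bounds assume the Strong Exponential Time Hypothesis (SETH). For deciding whether a power budget suffices, the exponent is $2n-2$ for JABF and $n^2-1$ for MISDR. Thus, under SETH, the relaxation is strictly harder than the problem it relaxes. For approximation within any constant factor greater than one, the exponents are $n-1$ and $1$, respectively. More generally, if the transmit covariance has rank at most $r$, then the exact and approximate exponents are $2nr-r^2-1$ and $\max\{n-r,1\}$. The lower bounds use the Chinese remainder theorem to read an entire clause of a Boolean formula from the power received along a single channel. The same idea shows that, under SETH, the classical $O(M^d)$ algorithm for the maximum feasible subsystem problem has the optimal exponent in every fixed dimension $d\ge2$.**

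***Index Terms*—admission control, multicast beamforming, mixed-integer SDP, fine-grained complexity, approximation scheme.**

## I. Introduction

In multicast beamforming, a transmitter with $n$ antennas sends a common message to $M$ users and seeks the least power that meets their quality-of-service targets [1]. When serving everyone is too costly, the transmitter must also choose whom to admit. This leads to the joint admission control and beamforming (JABF) problem [2], [3], which is NP-hard even if all users are admitted [1], [4]. Xu, Hong, and Luo [3] analyzed a convex relaxation of both the beamformer and the admission variables. Ni and So [5] instead relaxed only the beamformer. They gave a finitely convergent outer approximation algorithm for the resulting mixed-integer semidefinite relaxation (MISDR), and they rounded its optimal solution to a beamformer whose power is within a factor $8M$ of the optimum. They left open the question of reducing the time complexity.

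This question raises a more basic one. Semidefinite relaxation normally gives up accuracy in return for tractability. What does it return once the binary variables are kept? NP-hardness does not tell us, because it requires $n$ to grow. It says nothing about a given antenna array that faces many users, which is the situation that calls for admission control.

We answer both questions in the worst case for every fixed $n\ge2$. Each entry $e$ of the table below is achieved by a deterministic algorithm with running time $M^e$, up to factors polynomial in $\log M$ and the bit length of the data. Under the Strong Exponential Time Hypothesis (SETH) [6], no entry can be lowered.

| Problem | Exact decision | Any constant factor $>1$ |
|---|---|---|
| JABF (rank one) | $2n-2$ | $n-1$ |
| Rank at most $r$ | $2nr-r^2-1$ | $\max\{n-r,1\}$ |
| MISDR (any rank) | $n^2-1$ | $1$ |

For the four-antenna array simulated in [5], the exact exponent is $6$ for the original problem and $15$ for its relaxation. With eight antennas, these become $14$ and $63$. The relaxation lowers the exponent only if it is solved approximately.

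The closest earlier results concern the problem of satisfying as many as possible of $M$ linear inequalities in $\mathbb R^d$. Constructing the arrangement of hyperplanes solves it in $O(M^d)$ operations [7], and cell enumeration on a $d$-dimensional variety takes $O(M^{d+1})$ operations [8]. Giannopoulos, Knauer, and Rote [9] proved a lower bound of $M^{\Omega(d)}$ under the Exponential Time Hypothesis, which leaves the exponent undetermined. Related planar problems are 3SUM-hard [10], and detecting affine degeneracy requires $\Omega(M^d)$ queries in a restricted decision tree model [11]. We obtain the exponent $d$ under SETH as a by-product, and we are not aware of an earlier proof of this fact.

Bounds for general inequalities do not carry over to MISDR, whose constraints have rank-one coefficient matrices and only bound received powers from below. We handle the first restriction with the Chinese remainder theorem and the second with a tight frame. Encoding truth assignments by residues goes back to Stockmeyer and Meyer [12], and Chen [13] used Chinese remaindering for dimension reduction in fine-grained complexity. Our algorithms are built from standard geometric tools, which we credit where they are used.

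Throughout, $[M]=\{1,\dots,M\}$, $\iota=\sqrt{-1}$, and $\mathbb G=\mathbb Z+\iota\mathbb Z$. Congruences over $\mathbb G$ apply to real and imaginary parts separately. We write $e_a$ for the $a$-th coordinate vector, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathbb H^n$ for the $n\times n$ Hermitian matrices. For $W\in\mathbb H^n$, we abbreviate $h^HWh$ to $W[h]$.

## II. System Model and Problem Formulation

User $i\in[M]$ has a nonzero channel $h_i\in\mathbb G^n$ and a positive integer target $\gamma_i$, which absorbs its noise power. Rational data can be scaled to this form. A transmit covariance $W\succeq0$ *serves* user $i$ if $W[h_i]\ge\gamma_i$. Given $Q\in[M]$ and $r\in[n]$, consider

$$
\begin{aligned}
v_r^*=\min_{W\in\mathbb H^n,\ \beta\in\{0,1\}^M}\quad&\operatorname{tr}W\\
\text{s.t.}\quad&W[h_i]\ge\beta_i\gamma_i\ \text{ for } i\in[M],\\
&\textstyle\sum_i\beta_i\ge Q,\quad W\succeq0,\quad\operatorname{rank}W\le r.
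\end{aligned}\tag{P$_r$}
$$

The case $r=1$ is JABF, and the case $r=n$ is the MISDR of [5]. Intermediate ranks describe transmission with several beams, such as the rank-two Alamouti scheme of [14]. We set

$$D=2nr-r^2-1,$$

which is the dimension of the set of positive semidefinite matrices with rank at most $r$ and a given positive trace.

We regard $n\ge2$ as fixed, so constants and degrees of polynomials may depend on it. Let $L$ bound the bit length of each input number, and let $\tilde O(\cdot)$ hide factors polynomial in $L$ and $\log M$. To *approximate $v_r^*$ within a factor $\rho$* means to output a number in $[v_r^*,\rho v_r^*]$. We note that

$$2^{-O(L)}\le v_r^*\le(2^LM)^{O(1)}.\tag{1}$$

The lower bound follows from $W[h]\le\|h\|^2\operatorname{tr}W$. For the upper bound, some $t\in[nM]$ makes every $h_i^H(1,t,\dots,t^{n-1})^T$ a nonzero Gaussian integer, and we can scale this beamformer by $\max_i\sqrt{\gamma_i}$.

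SETH asserts that there is no $\delta>0$ such that, for all $k$, satisfiability of $k$-CNF formulas in $\nu$ variables can be decided in time $O(2^{(1-\delta)\nu})$. Our reductions are deterministic. Hence, the lower bounds also apply to randomized algorithms if SETH is assumed for them.

## III. The Complexity of Exact Solution

Our first main result determines the cost of solving (P$_r$) to optimality.

**Theorem 1 (Exact Exponent).** *Fix $n\ge2$ and $r\in[n]$.*

*(a) Given a rational $P>0$, one can decide whether $v_r^*\le P$, and if so find a feasible solution of power at most $P$, in deterministic time $\tilde O(M^D)$.*

*(b) Assume SETH. For every $\delta>0$, no algorithm decides whether $v_r^*\le P$ in time $\tilde O(M^{D-\delta})$. The same holds for approximating $v_r^*$ within a factor $1+M^{-2}$, or within a factor $1+M^{-1}$ when $r=n$.*

By (1) and bisection, part (a) also gives the optimal power to any prescribed number of digits, at an extra cost polynomial in that number. We prove part (a) in Section III-A and part (b) in Sections III-B and III-C.

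### A. A Boundary Descent Algorithm

Scaling a covariance up never loses a user. Thus, it suffices to maximize the number of users served over the compact set

$$\mathcal X_0=\{W\succeq0:\ \operatorname{rank}W\le r,\ \operatorname{tr}W=P\}.$$

For a compact semialgebraic set $\mathcal X\subset\mathbb H^n$, define

$$\mathcal U_i=\{W\in\mathcal X:W[h_i]<\gamma_i\},\qquad\partial_i\mathcal X=\overline{\mathcal U_i}\setminus\mathcal U_i.$$

The set $\partial_i\mathcal X$ is compact, since it is the intersection of $\overline{\mathcal U_i}$ with a hyperplane. It is empty or has smaller dimension than $\mathcal X$, because $\dim(\overline{\mathcal U}\setminus\mathcal U)<\dim\mathcal U$ for every nonempty semialgebraic set $\mathcal U$ [15, Prop. 2.8.13].

**Proposition 1.** *Choose at least one sample point in each connected component of a nonempty compact semialgebraic set $\mathcal X$. The maximum number of users served by a point of $\mathcal X$ is attained at a sample point or on some $\partial_i\mathcal X$.*

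*Proof.* Take a maximizer, let $S$ be the set of users it serves, and let $\mathcal C$ be its component. The set $\mathcal K$ of points of $\mathcal C$ that serve all of $S$ is closed and nonempty. If $\mathcal K=\mathcal C$, then a sample point is optimal. Otherwise, $\mathcal K$ is not open in $\mathcal C$, so some point of $\mathcal K$ is a limit of points of $\mathcal C\setminus\mathcal K$. Along a subsequence, these points fail the same user $i\in S$. The limit then lies in $\partial_i\mathcal X$. ∎

**Algorithm 1** Boundary Descent, $\mathrm{BD}(\mathcal X,m)$, for $\dim\mathcal X\le m$

1. If $\mathcal X$ is empty, return nothing.
2. If $m=1$, return a best point of $\mathcal X$, found by the sweep described below.
3. Otherwise, count the users served at a sample point of each component of $\mathcal X$, and call $\mathrm{BD}(\partial_i\mathcal X,m-1)$ for each $i\in[M]$. Return the best point found.

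*Proof of Theorem 1(a).* Run $\mathrm{BD}(\mathcal X_0,D)$, which is correct by Proposition 1. Every set in the recursion is defined by a first-order formula of constant size, involving $P$ and fewer than $D$ users. Quantifier elimination and cylindrical algebraic decomposition for such formulas take $\operatorname{poly}(L)$ time, as do comparisons between the resulting algebraic numbers [16]. Hence, step 3 costs $\tilde O(M)$ apart from its recursive calls.

In step 2, a cylindrical decomposition splits $\mathcal X$ into $O(1)$ points and arcs. Each arc is mapped bijectively onto an interval by one coordinate. The parameter values at which a given user is served form $O(1)$ points and intervals. Sorting all endpoints and sweeping through them finds a best point in time $\tilde O(M)$. There are $O(M^{D-1})$ calls in total, which gives the claimed bound. ∎

### B. Encoding Satisfiability by Residues

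For all $k$ and $\theta>0$, the sparsification lemma [17] writes a $k$-CNF formula as a disjunction of at most $2^{\theta\nu}$ $k$-CNF formulas with $O(\nu)$ clauses each, in time $2^{\theta\nu}\operatorname{poly}(\nu)$. After we branch on the $\theta\nu$ most frequent variables, each remaining variable occurs at most $C=C(k,\theta)$ times. Call such a formula *sparse*. To refute SETH, it is therefore enough to decide sparse formulas in time $2^{(1-\delta')\nu+o(\nu)}$, where $\delta'>0$ does not depend on $k$ or $C$.

Below, $k$ and $C$ are fixed, $\nu$ is large, and no clause is empty.

**Proposition 2.** *Fix $d\ge1$. From a sparse formula $\varphi$, one can compute in polynomial time distinct primes $q_1,\dots,q_K=O(\nu^2)$ whose product $N$ satisfies*

$$2^{\nu/d}\le N\le2^{\nu/d+o(\nu)},$$

*together with $O(\nu)$ conditions on $x\in\mathbb Z^d$ of the form*

$$\big(x_{a(j,s)}\bmod q_s\big)_{s\in T_j}\in\mathcal R_j.\tag{2}$$

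*Here, $T_j\subseteq[K]$, $1\le|T_j|\le k$, $a(j,s)\in[d]$, and $\mathcal R_j$ is a nonempty set of residue tuples. The formula $\varphi$ is satisfiable if and only if some $x\in\mathbb Z^d$ meets all the conditions.*

The important feature of (2) is that each condition reads only one coordinate modulo each prime that it uses.

*Proof.* Let $b=\lceil2\log_2\nu\rceil$ and $K=\lceil\nu/(db)\rceil+kC$. By the prime number theorem, the interval $(2^b,2^{b+1})$ contains $K$ primes. Their product lies between $2^{bK}$ and $2^{(b+1)K}$, as required.

Place the variables one at a time into $K$ groups of capacity $db$, so that no two variables of a clause share a group. This is possible because, at each step, fewer than $\nu/(db)$ groups are full and at most $(k-1)C$ groups contain a conflicting variable.

Give each variable of group $s$ its own pair $(a,t)\in[d]\times\{0,\dots,b-1\}$. Its truth value under $x$ is bit $t$ of $x_a\bmod q_s$. Every $x$ defines an assignment, and every assignment arises in this way by the Chinese remainder theorem. The variables of clause $j$ lie in distinct groups, so the clause becomes a condition of the form (2). ∎

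Since (2) depends only on $x$ modulo $N$, a solution can always be taken in $\{0,\dots,N-1\}^d$. We first illustrate the encoding on linear inequalities.

**Corollary 1 (Maximum Feasible Subsystem).** *Assume SETH, and fix $d\ge2$ and $\delta>0$. The largest number of simultaneously satisfiable inequalities among $M$ linear inequalities in $\mathbb R^d$ cannot be computed in time $\tilde O(M^{d-\delta})$.*

*Proof.* For each $j$, choose $\alpha_j\in\mathbb Z^d$ with entries in $[0,\prod_{s\in T_j}q_s)$ such that $\alpha_j\equiv e_{a(j,s)}\pmod{q_s}$ for all $s\in T_j$. For integer $x$, condition (2) says that $\alpha_j^Tx$ belongs to

$$\mathcal A_j=\{y\in\mathbb Z:\ (y\bmod q_s)_{s\in T_j}\in\mathcal R_j\}.\tag{3}$$

Call $\mathcal A_j$ the allowed set of $\alpha_j$. Add the vectors $e_1,\dots,e_d$, each with allowed set $\mathbb Z$.

For each vector $\alpha$ and each allowed $y\in[0,\|\alpha\|_1N]$, write down the pair $\alpha^Tx\ge y$ and $\alpha^Tx\le y$. Every $x$ satisfies one inequality of each pair, and it satisfies both for at most one pair per vector. Hence, the optimum equals the number of pairs plus the number of vectors exactly when $\varphi$ is satisfiable.

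There are $N\operatorname{poly}(\nu)$ inequalities. We may assume that $\delta<1$, so the supposed algorithm would decide $\varphi$ in time $2^{(1-\delta/d)\nu+o(\nu)}$. ∎

### C. Proof of the Lower Bound

Apply Proposition 2 with $d=D$. We convert its conditions into an instance of (P$_r$).

*1) Coordinates.* Let $\mathcal B$ consist of the $n^2$ vectors $e_a$, $e_a+e_b$, and $e_a+\iota e_b$, where $a<b$. The values $(Y[u])_{u\in\mathcal B}$ are linear coordinates on $\mathbb H^n$. They are all integers exactly when $Y$ belongs to

$$\Lambda=\{Y\in\mathbb H^n:\ Y_{aa}\in\mathbb Z\text{ for all }a,\ \ 2Y_{ab}\in\mathbb G\text{ for all }a<b\}.$$

If $Y\in\Lambda$, then $Y[g]$ is a polynomial with integer coefficients in the real and imaginary parts of $g$. Consequently, for $g,g'\in\mathbb G^n$,

$$g\equiv g'\pmod q\quad\Longrightarrow\quad Y[g]\equiv Y[g']\pmod q.\tag{4}$$

Let $u_1,\dots,u_D$ be the vectors $e_a$ with $2\le a\le r$, together with the vectors $e_a+e_b$ and $e_a+\iota e_b$ with $a\le r$ and $a<b$. Put $x(Y)=(Y[u_1],\dots,Y[u_D])$ and

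$$\mathcal T=\{X\in\mathbb H^n:\ \operatorname{tr}X=0,\ X_{ab}=0\text{ whenever }a,b>r\}.$$

Solving first for the diagonal entries and then for the others shows that $x(\cdot)$ maps $\mathcal T$ bijectively onto $\mathbb R^D$ and maps $\mathcal T\cap\Lambda$ onto $\mathbb Z^D$. Thus, there is a positive integer $\kappa$, depending only on $n$, such that

$$\|Y\|\le\kappa\max_{u\in\mathcal B}|Y[u]|\ \text{ on }\mathbb H^n,\qquad\|X\|\le\kappa\|x(X)\|_\infty\ \text{ on }\mathcal T.\tag{5}$$

*2) One channel per clause.* For each $j$, choose $g_j\in\mathbb G^n$ with entries of size $\operatorname{poly}(\nu)$ such that

$$g_j\equiv u_{a(j,s)}\pmod{q_s}\quad\text{for all }s\in T_j.$$

Then $g_j\ne0$. Let $\mathcal A_j$ be as in (3). By (4), every $Y\in\Lambda$ satisfies

$$x(Y)\text{ meets condition }j\quad\Longleftrightarrow\quad Y[g_j]\in\mathcal A_j.\tag{6}$$

Start with the vectors $g_j$ and the vectors of $\mathcal B$. Form a list $\mathcal G$, with repetitions, by applying to each of them all $n2^n$ combinations of a cyclic shift and coordinate sign changes. The outer products of the images of a vector $g$ sum to $2^n\|g\|^2I$. Therefore,

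$$\sum_{g\in\mathcal G}gg^H=cI\tag{7}$$

for a positive integer $c=\operatorname{poly}(\nu)$. In particular, $\|g\|^2\le c$ for all $g\in\mathcal G$.

Give the untransformed copy of $g_j$ the allowed set $\mathcal A_j$, and give every other entry of the list the allowed set $\mathbb Z$. Denote the allowed set of an entry $g$ by $\mathcal A_g$. It is nonempty and periodic, with period at most $\operatorname{poly}(\nu)$.

*3) The users.* Let $J=\operatorname{diag}(I_r,0)$ and set

$$\Delta=\kappa cN,\qquad\eta=\frac1{5\kappa c^2},\qquad R=\begin{cases}2\kappa^2N^2/\eta&\text{if }r<n,\\2\Delta&\text{if }r=n.\end{cases}$$

In both cases, $R$ is a multiple of $N$ and $R\ge2\Delta$. Let $\ell_g$ be the least element of $\mathcal A_g$ that is at least $\max\{0,RJ[g]-\Delta\}$, and put $U=2\Delta|\mathcal G|$. For each $g\in\mathcal G$, create the following users, all with channel $g$.

- *Ladder users.* For each integer $t\in(\ell_g,\ell_g+2\Delta]$, create one user whose target is the least element of $\mathcal A_g$ that is at least $t$.
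- *Anchor users.* If $\ell_g>0$, create $U+1$ users with target $\ell_g$.

There are $U$ ladder users in total. If $W[g]\ge\ell_g$, then the number of ladder users of $g$ served by $W$ is

$$\min\{2\Delta,\ z_g-\ell_g\},\qquad\text{where }z_g=\max\{y\in\mathcal A_g:y\le W[g]\}.\tag{8}$$

Finally, let $Q$ be the number of anchor users plus

$$Q_0=crR-\sum_{g\in\mathcal G}\ell_g.$$

**Proposition 3.**

*(a) If $\varphi$ is satisfiable, then $0\le Q_0\le U$ and $v_r^*\le rR+\eta$.*

*(b) If $0\le Q_0\le U$ and $v_r^*\le rR+2\eta$, then $\varphi$ is satisfiable.*

*Proof.* (a) Choose $X\in\mathcal T\cap\Lambda$ such that $x(X)\in\{0,\dots,N-1\}^D$ solves (2), and put $Y=RJ+X\in\Lambda$. Since $N$ divides $R$, the vector $x(Y)$ also solves (2). By (6), we have $Y[g]\in\mathcal A_g$ for all $g\in\mathcal G$.

By (5), $\|X\|\le\kappa N$, so $|X[g]|\le\Delta$. Moreover, $Y[g]\ge0$. Indeed, either $J[g]\ge1$ and $Y[g]\ge R-\Delta$, or $g$ vanishes in its first $r$ coordinates and $Y[g]=0$. It follows that $\ell_g\le Y[g]\le\ell_g+2\Delta$. Since $\operatorname{tr}Y=rR$, identity (7) gives

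$$Q_0=\sum_{g\in\mathcal G}(Y[g]-\ell_g)\in[0,U].$$

By (8), every positive semidefinite $W$ with $W\succeq Y$ serves all anchor users and at least $Q_0$ ladder users.

If $r=n$, then $Y\succeq0$ and we take $W=Y$. Otherwise, write $Y$ in blocks and define $W$ by

$$Y=\begin{bmatrix}A&Z^H\\Z&0\end{bmatrix},\qquad W=\begin{bmatrix}A&Z^H\\Z&ZA^{-1}Z^H\end{bmatrix}.$$

Here, $A\succeq(R-\kappa N)I_r\succeq(R/2)I_r$. Thus, $W$ is positive semidefinite of rank $r$, $W\succeq Y$, and

$$\operatorname{tr}W\le rR+2\kappa^2N^2/R=rR+\eta.$$

(b) Let $W$ be feasible with $\operatorname{tr}W\le rR+2\eta$. It fails at most $M-Q=U-Q_0\le U$ users, so it serves every block of $U+1$ identical anchor users. Hence, $W[g]\ge\ell_g$ for all $g$, and at least $Q_0$ ladder users are served. Using (8) and (7), we obtain

$$crR\le\sum_gz_g\le\sum_gW[g]=c\operatorname{tr}W\le crR+2c\eta.$$

Each difference $W[g]-z_g$ is nonnegative, so each is at most $2c\eta$.

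Define $Y\in\Lambda$ by $Y[u]=z_u$ for $u\in\mathcal B$. By (5), $\|Y-W\|\le2\kappa c\eta$. Therefore,

$$|Y[g_j]-z_{g_j}|\le2\kappa c^2\eta+2c\eta<1.$$

Both $Y[g_j]$ and $z_{g_j}$ are integers, so $Y[g_j]=z_{g_j}\in\mathcal A_j$. By (6) and Proposition 2, $\varphi$ is satisfiable. ∎

*Proof of Theorem 1(b).* If $Q_0\notin[0,U]$, report that $\varphi$ is unsatisfiable. Otherwise, we have an instance with $N\le M\le N\operatorname{poly}(\nu)$ and $L=O(\nu)$, constructed in time $N\operatorname{poly}(\nu)$. By Proposition 3, testing the budget $P=rR+\eta$ decides $\varphi$. Since $D\ge2$ and we may assume that $\delta<1$, a test running in time $\tilde O(M^{D-\delta})$ gives a total time of $2^{(1-\delta/D)\nu+o(\nu)}$. This contradicts SETH.

The relative gap $\eta/(rR+\eta)$ in Proposition 3 is at least $1/(N^2\operatorname{poly}(\nu))$, and it is at least $1/(N\operatorname{poly}(\nu))$ when $r=n$. Replicate every user $\operatorname{poly}(\nu)$ times and multiply $Q$ by the same factor. This preserves $v_r^*$ and makes the gap exceed $M^{-2}$ or $M^{-1}$, respectively. The claims about approximation follow. ∎

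## IV. The Complexity of Approximate Solution

If a constant relative error is acceptable, then only the kernel of the covariance needs to be located precisely. The kernel shrinks as the rank grows, which reverses the dependence on $r$. Throughout this section, let $p=n-r$.

**Theorem 2 (Approximation Exponent).** *Fix $n\ge2$ and $r\in[n]$.*

*(a) For every $\epsilon\in(0,1)$, a feasible solution to* (P$_r$) *of power at most $(1+\epsilon)v_r^*$ can be found in deterministic time $\tilde O(M^{\max\{p,1\}})\operatorname{poly}(1/\epsilon)$.*

*(b) Assume SETH. For every $\delta\in(0,1)$, no algorithm approximates $v_r^*$ within a factor $M^{\delta/(8n^3)}$ in time $\tilde O(M^{\max\{p,1\}-\delta})$, even if $Q=M$.*

We write covariances of rank at most $r$ as $W=F^HF$ with $F\in\mathbb C^{r\times n}$. Then $W[h]=\|Fh\|^2$ and $\operatorname{tr}W=\|F\|^2$.

### A. An Approximation Scheme

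Assume that $\epsilon\le1/4$ is rational, and let $\sigma>0$ be a rational guess with $v_r^*\le\sigma^2$. Let $\Gamma\subset\mathbb C^r$ be a finite set of rational vectors with the following two properties:

- Every $y$ with $1\le\|y\|\le2\sigma\max_i\|h_i\|$ is within distance $\epsilon\|y\|/n$ of $\Gamma$.
- Every $y$ with $\|y\|\le2\sigma$ is within distance $\epsilon^{3/2}\sigma/(2n^3)$ of $\Gamma$.

For guesses in the range given by (1), one uniform grid per dyadic scale yields such a set with $\operatorname{poly}(L,\log M,1/\epsilon)$ elements. The next proposition selects a basis of maximum determinant, as in the construction of barycentric spanners [18].

**Proposition 4.** *There exist a basis $c_1,\dots,c_n$ of $\mathbb C^n$, consisting of at most $p$ user channels and otherwise of coordinate vectors, and a matrix $F'\in\mathbb C^{r\times n}$ such that*

*(i) $F'c_j\in\Gamma$ for all $j$;*

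*(ii) $\|F'\|\le(1+2\epsilon)\sigma$;*

*(iii) $\|F'h_i\|\ge(1-\epsilon)\sqrt{\gamma_i}$ for at least $Q$ users.*

*Proof.* Let $W^*$ be optimal, and let $S$ be the set of users it serves. Let $\Pi$ be the orthogonal projector onto an $r$-dimensional subspace containing the range of $W^*$. Factor

$$W^*+(\epsilon\sigma^2/n)\Pi=F^HF.$$

Then $\|F\|\le(1+\epsilon)\sigma$, and $\|Fh_i\|\ge\sqrt{\gamma_i}\ge1$ for $i\in S$. Furthermore, $\|Fx\|\ge\sigma\sqrt{\epsilon/n}$ for every unit vector $x$ in the range of $\Pi$.

Put $\lambda=2n^2/(\sigma\sqrt\epsilon)$ and consider the family

$$\mathcal F=\{h_i/\|Fh_i\|:i\in S\}\cup\{\lambda e_a:a\in[n]\}.$$

Choose $b_1,\dots,b_n\in\mathcal F$ to maximize $|\det(b_1,\dots,b_n)|$. By Cramer's rule, every member of $\mathcal F$ has coefficients of modulus at most $1$ in this basis. Applying this to the vectors $\lambda e_a$ shows that every unit vector has coefficients of modulus at most $\sqrt n/\lambda$.

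Suppose that more than $p$ basis vectors come from users. Their span then contains a unit vector $x$ in the range of $\Pi$. Each of these basis vectors satisfies $\|Fb_j\|=1$, so

$$\|Fx\|\le n^{3/2}/\lambda=\tfrac12\sigma\sqrt{\epsilon/n},$$

which is a contradiction.

Let $c_j$ be the channel or coordinate vector from which $b_j$ was obtained. The properties of $\Gamma$ allow us to choose the values $F'c_j\in\Gamma$ so that $\|(F'-F)b_j\|\le\epsilon/n$ for all $j$. Then $\|(F'-F)f\|\le\epsilon$ for every $f\in\mathcal F$. For the normalized channels, this gives (iii). For the vectors $\lambda e_a$, it gives $\|F'-F\|\le\sqrt n\,\epsilon/\lambda\le\epsilon\sigma$, and hence (ii). ∎

Testing each candidate $F'$ separately would give the exponent $p+1$. We save one factor of $M$ by testing candidates in batches, using dyadic cubes in the manner of approximate range searching [19].

*Proof of Theorem 2(a).* In this proof, $\tilde O(\cdot)$ also hides powers of $1/\epsilon$. Order the basis in Proposition 4 so that $c_n$ is a user channel if the basis contains one. Enumerate the linearly independent vectors $c_1,\dots,c_{n-1}$ and their images in $\Gamma$. There are $\tilde O(M^{\max\{p-1,0\}})$ choices.

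For each choice, the matrices with the prescribed images have the form

$$F_y=F_0+yz^H,\qquad y\in\mathbb C^r,$$

where $z\ne0$ is a rational vector orthogonal to $c_1,\dots,c_{n-1}$. The choices of $c_n$ and its image give $\tilde O(M)$ candidate values of $y$. Discard those that violate (ii).

If $z^Hh_i=0$, then $F_yh_i$ does not depend on $y$, and we mark user $i$ as failed when $\|F_0h_i\|<(1-\epsilon)\sqrt{\gamma_i}$. Otherwise, the sets

$$\{y:\|F_yh_i\|<(1-2\epsilon)\sqrt{\gamma_i}\}\ \subset\ \{y:\|F_yh_i\|<(1-\epsilon)\sqrt{\gamma_i}\}$$

are concentric balls in $\mathbb R^{2r}$. Cover the smaller ball by $O(\epsilon^{-2r})$ disjoint half-open dyadic cubes of equal size, all contained in the larger ball. Mark user $i$ as failed at $y$ if one of these cubes contains $y$.

Store the cubes of all users, with multiplicities, in a balanced search tree. Only $\tilde O(1)$ side lengths occur, so one lookup per side length counts the failed users at a given $y$. The entire batch therefore takes time $\tilde O(M)$.

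Accept a candidate if at most $M-Q$ users are marked as failed. The matrix $F'$ of Proposition 4 is accepted. Conversely, for any guess $\sigma$ and any accepted $y$, the matrix $F_y/(1-2\epsilon)$ serves at least $Q$ users with power at most

$$\left(\frac{1+2\epsilon}{1-2\epsilon}\right)^2\sigma^2.$$

Let $\sigma$ run through a geometric sequence of ratio $1+\epsilon$ whose squares cover the range in (1), and return the best solution found. Its power is $(1+O(\epsilon))v_r^*$. Rescaling $\epsilon$ completes the proof. ∎

### B. Proof of the Lower Bound

Suppose first that $p\le1$. Take $Q=M$ identical users, and possibly multiply the target of one of them by $M^2$. Distinguishing the two cases requires inspecting $\Omega(M)$ users, which proves Theorem 2(b) in this case.

Now let $p\ge2$, and apply Proposition 2 with $d=2rp$. Identify $x\in\mathbb Z^d$ with the real and imaginary parts of a matrix $Z\in\mathbb G^{r\times p}$.

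For each condition $j$, choose $\alpha_j\in\mathbb Z^p$, with entries of size $\operatorname{poly}(\nu)$, as follows. For every $s\in T_j$, it is congruent modulo $q_s$ to the coordinate vector that selects the column of $Z$ containing $x_{a(j,s)}$. Then $Z\alpha_j$ is congruent to that column modulo $q_s$. Thus, condition $j$ takes the form $Z\alpha_j\in\mathcal A_{\alpha_j}$, where membership in $\mathcal A_{\alpha_j}\subseteq\mathbb G^r$ can be tested in polynomial time.

Add $e_1,\dots,e_p$ to the list of vectors $\alpha$, each with allowed set $\mathbb G^r$. Let $B=\operatorname{poly}(\nu)$ be the largest value of $\|\alpha\|_1$ in the list. For a positive integer $\rho$ to be chosen later, put

$$E=4n^2\rho,\qquad T=3E(B+1).$$

Create the following users, and let $Q=M$.

- *Anchor users.* For every $z\in\mathbb G^r$ with $0<\|z\|\le2E$, create a user with channel $(z;0)$ and target $N^2\|z\|^2$.
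- *Exclusion users.* For every $\alpha$ in the list and every $y\in\mathbb G^r$ with $\|y\|\le3n\rho TBN$ and $\operatorname{dist}(y,T\mathcal A_\alpha)\ge E$, create a user with channel $(-y;TN\alpha)$ and target $E^2N^2$.

**Proposition 5.** *If $\varphi$ is satisfiable, then $v_r^*\le n^2N^2$. Otherwise, $v_r^*>\rho n^2N^2$.*

*Proof.* Suppose that $Z$ solves (2), with all real and imaginary parts in $[0,N)$. Put $F=[\,NI_r\ \ Z\,]$. Then $\|F\|^2\le(r+2rp)N^2\le n^2N^2$, and all anchor users are served. An exclusion user receives power $N^2\|TZ\alpha-y\|^2$, which is at least $N^2E^2$ because $Z\alpha\in\mathcal A_\alpha$.

Conversely, suppose that $F=[\,F_1\ \ F_2\,]$ serves all users, where $F_1$ is $r\times r$ and $\|F\|^2\le\rho n^2N^2$. In particular, $\|F\|\le n\rho N$. Note that every point of $\mathbb C^r$ is within distance $n$ of $\mathbb G^r$.

Given a unit vector $\xi\in\mathbb C^r$, choose $z\in\mathbb G^r$ within distance $n$ of $E\xi$. This $z$ defines an anchor user, so

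$$E\|F_1\xi\|\ge\|F_1z\|-n\|F_1\|\ge N(E-n)-n^2\rho N\ge NE/2.$$

Thus, $F_1$ has smallest singular value at least $N/2$. The matrix $Z=NF_1^{-1}F_2$ therefore satisfies $\|Z\|\le2n\rho N$.

Fix $\alpha$ in the list, and choose $y\in\mathbb G^r$ within distance $n$ of $TZ\alpha$. Then $\|y\|\le3n\rho TBN$ and

$$\|F(-y;TN\alpha)\|=\|F_1(TZ\alpha-y)\|\le n^2\rho N<EN.$$

Since all users are served, the pair $(\alpha,y)$ cannot define an exclusion user. This forces $\operatorname{dist}(y,T\mathcal A_\alpha)<E$, and hence

$$\operatorname{dist}(Z\alpha,\mathcal A_\alpha)<2E/T.\tag{9}$$

Applying (9) to $e_1,\dots,e_p$ gives a matrix $Z_0\in\mathbb G^{r\times p}$ whose columns are within distance $2E/T$ of those of $Z$. For every $\alpha$ in the list, we then have

$$\operatorname{dist}(Z_0\alpha,\mathcal A_\alpha)<2E(B+1)/T<1.$$

Since $Z_0\alpha\in\mathbb G^r$ and $\mathcal A_\alpha\subseteq\mathbb G^r$, it follows that $Z_0\alpha\in\mathcal A_\alpha$. Thus, $Z_0$ solves (2), and $\varphi$ is satisfiable. ∎

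*Proof of Theorem 2(b) for $p\ge2$.* Put $\mu=\delta/(8n^3)$ and $\rho=\lceil2^{\mu\nu}\rceil$. As $E<T/2$, the distance test for an exclusion user involves only the nearest point of $T\mathbb G^r$. Hence, $L=O(\nu)$, and both the number of users and the construction time are at most

$$\rho^{4r}N^{2r}\operatorname{poly}(\nu)=2^{(1/p+4r\mu)\nu+o(\nu)}.$$

For large $\nu$, this is at most $2^\nu$, so $M^\mu\le\rho$. By Proposition 5, an approximation within a factor $M^\mu$ decides $\varphi$. Moreover,

$$(p-\delta)\left(\frac1p+4r\mu\right)\le1-\frac\delta p+4rp\mu\le1-\frac\delta{2n}.$$

An approximation algorithm with running time $\tilde O(M^{p-\delta})$ would therefore contradict SETH. ∎

## V. Discussion

Under SETH and for fixed $n$, any method that solves MISDR to a relative gap of $1/M$ has worst-case exponent at least $n^2-1$. This includes the outer approximation algorithm of [5], whatever cuts and mixed-integer solver it uses. JABF itself can be solved to the same accuracy with exponent $2n-2$, and with no loss from rounding.

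On the other hand, the $O(M)$ guarantee of [5] does not require an optimal covariance, as the standard randomization argument [4] shows. Let $W$ serve $Q$ users, and draw $\xi\sim\mathcal{CN}(0,W)$. Each of these users has $|h_i^H\xi|^2<\gamma_i/(4Q)$ with probability at most $1/(4Q)$, and $\|\xi\|^2>2\operatorname{tr}W$ with probability at most $1/2$. Thus, with probability at least $1/4$, the beamformer $2\sqrt Q\,\xi$ is feasible and has power at most $8Q\operatorname{tr}W$. Combined with Theorem 2(a) for $r=n$, this gives the factor $8(1+\epsilon)Q$ in time nearly linear in $M$, for fixed $n$ and $\epsilon$.

Our results concern worst-case channels and large $M$, and the hidden factors in our algorithms grow quickly with $n$. They do not conflict with the good performance reported in [5] for at most 16 users with random channels. Determining the exponents under Rayleigh fading remains open.
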